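\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{A Criterion for the Solvability of Tropical Optimisation Problems in Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
The tropical problem of minimising $\bm{x}^{-}\bm{A}\bm{x}$ subject to $\bm{C}\bm{x}\leq\bm{x}$ and bounds on $\bm{x}$ has a direct solution in terms of traces and a Kleene star. We determine which further types of constraints and of minimax objective terms can be added without losing a closed form. The types may be arbitrary closed sets and lower semicontinuous functions. If they satisfy one of three geometric conditions, then the minimum is obtained from a single Kleene star over a semiring of isotone maps. In every other case, no matrix formula gives the minimum in all dimensions. The number of nested stars and sums must then grow at least linearly with the size of the problem, even if arbitrary entrywise functions and tensors of any fixed order are allowed. No hypothesis from complexity theory is used. It follows that the problem with the equality constraint $\bm{C}\bm{x}=\bm{x}$ has no closed form, and that the only homogeneous constraints that admit one are those already of the form $\bm{C}\bm{x}\leq\bm{x}$. For polyhedral constraints, we extend these two conclusions to formulas in radicals that use tropical determinants and the numbering of the variables.
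\end{abstract}

\section{Introduction}

Tropical optimisation deals with extremal problems written over an idempotent semifield, many of which come from project scheduling. Its characteristic result is a direct solution, that is, one matrix expression that solves a problem in every dimension. A basic example is due to Krivulin \cite{Krivulin2015Multidimensional}, who considered the problem
\begin{equation}\label{P-basic}
\begin{aligned}
&\text{minimise}&&\bm{x}^{-}\bm{A}\bm{x},\\
&\text{subject to}&&\bm{C}\bm{x}\leq\bm{x},\quad\bm{g}\leq\bm{x}.
\end{aligned}
\end{equation}
If the constraints are consistent and the spectral radius of $\bm{A}$ is nonzero, then the minimum and the regular minimisers are
\begin{equation}\label{E-basic}
\theta=\bigoplus_{k=1}^{n}\ \bigoplus_{i_{1}+\cdots+i_{k}\leq n-k}\mathrm{tr}^{1/k}(\bm{A}\bm{C}^{i_{1}}\cdots\bm{A}\bm{C}^{i_{k}}),
\qquad
\bm{x}=(\theta^{-1}\bm{A}\oplus\bm{C})^{\ast}\bm{u},\quad\bm{u}\geq\bm{g}.
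\end{equation}

That paper contrasts problems that have such solutions with problems for which only iterative algorithms are known. It ends with a proposal to extend the solution to other constraints, equalities in particular, and to more general objective functions. Several extensions have since been found. This raises the question of where the process has to stop, and whether the contrast is a property of the problems or of the available methods.

In this paper, we answer the question for arbitrary types of closed constraints and lower semicontinuous minimax terms. The answer depends only on the minimal sets of lower and upper bounds that are incompatible with a single constraint. In three cases, one Kleene star solves the extended problem. In all others, a matrix formula needs at least linearly many nested operations (Theorem~\ref{T-main}). Consequently, the proposed extension to equality constraints is impossible (Corollary~\ref{C-equality}), and \eqref{P-basic} already contains every homogeneous type of constraint that admits a closed form (Corollary~\ref{C-homogeneous}).

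We proceed as follows. Section~\ref{S-overview} reviews earlier work, and Section~\ref{S-prelim} defines closed forms. Sections~\ref{S-inequality} and \ref{S-twins} provide the tools for the positive and the negative part of the criterion. Section~\ref{S-main} contains the criterion, its particular cases, a second impossibility theorem for formulas in radicals, and examples.

\section{Tropical optimisation problems and their solutions}\label{S-overview}

\subsection{Direct and iterative solutions}

Solutions similar to \eqref{E-basic} are known for objective functions with the extra terms $\bm{x}^{-}\bm{p}$ and $\bm{q}^{-}\bm{x}$, and for upper bounds $\bm{x}\leq\bm{h}$ \cite{Krivulin2015Extremal,Krivulin2017Direct}. Problems with two-sided constraints $\bm{A}\bm{x}\leq\bm{B}\bm{x}$ are solved by iteration \cite{Butkovic2009,Gaubert2012,Parsons2023}, and their feasibility is equivalent to mean payoff games \cite{Akian2012,Mohring2004}. Recent preprints report quasipolynomial and strongly polynomial algorithms for these games \cite{OpenAI2026,Explicit2026}. Bodirsky and Mamino studied the complexity of max-closed semilinear constraints \cite{Bodirsky2015} and gave a polynomial algorithm for median-closed ones \cite{Bodirsky2018}.

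Running times do not decide whether a closed form exists. Some of the problems shown below to have none are ordinary linear programs. Lower bounds for tropical circuits, such as those in \cite{Jukna2015,Hertrich2026}, do not decide this either, since they exclude division, which is present in \eqref{E-basic}.

\subsection{Related classifications and lower bounds}

Our three solvable cases are real counterparts of the Boolean bijunctive class and the two implicative hitting set classes, which appear in the refinement of Schaefer's theorem in \cite{Allender2009}. For finite domains, the ability to express Horn clauses is a known obstruction to solution by linear recursion \cite{Larose2009}.

The limits of transitive closure in logic were studied in \cite{Kolaitis1991,Etessami2000,Dawar2022}. Our lower bound uses the parity construction of Cai, F\"urer and Immerman \cite{Cai1992}. For ordinary matrices, our path operation is essentially the walk refinement of Lichter, Ponomarenko and Schweitzer \cite{Lichter2019}, who showed that it may need linearly many rounds to distinguish two graphs. We require such a bound for tensors of every order and for data that are distinguished by Horn clauses, and we prove it in full. The bound for radicals counts linear pieces along a line, as in the work of Mulmuley \cite{Mulmuley1999}, and uses repeated folding, as in \cite{Telgarsky2016,Grigoriev2017}.

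\section{Preliminary definitions and results}\label{S-prelim}

\subsection{Idempotent semifield}

We work in $\mathbb{R}_{\max,+}$, where $\oplus$ is the maximum, the product is ordinary addition, $\mathbb{0}=-\infty$ and $\mathbb{1}=0$. Unknown vectors are regular, that is, they lie in $\mathbb{R}^{n}$. Matrix expressions are always tropical. Thus, $\bm{x}^{-}\bm{A}\bm{x}=\max_{i,j}(a_{ij}+x_{j}-x_{i})$, and $\bm{C}\bm{x}\leq\bm{x}$ is the system of \emph{lags} $c_{ij}+x_{j}\leq x_{i}$. The inequality $\bm{x}^{-}\bm{A}\bm{x}\leq t$ is equivalent to $t^{-1}\bm{A}\bm{x}\leq\bm{x}$. Scalar calculations in the proofs are written in ordinary arithmetic.

\subsection{A semiring of isotone maps}

Let $\overline{\mathbb{R}}=[-\infty,+\infty]$, and let $\mathbb{S}$ be the set of maps $\overline{\mathbb{R}}\to\overline{\mathbb{R}}$ that preserve all suprema, including the empty one. With pointwise supremum as addition and composition as multiplication, $\mathbb{S}$ is an idempotent semiring in which products distribute over arbitrary sums \cite{Baccelli1992}. It contains $\mathbb{R}_{\max,+}$ as the set of shifts together with the constant map $-\infty$.

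For a square matrix $\bm{F}$ over $\mathbb{S}$, we put $\bm{F}^{\ast}=\bigoplus_{m\geq0}\bm{F}^{m}$. Then $\bm{F}^{\ast}\bm{F}^{\ast}=\bm{F}^{\ast}$, and $\bm{F}^{\ast}\bm{d}$ is the least solution to $\bm{F}\bm{z}\oplus\bm{d}\leq\bm{z}$ over $\overline{\mathbb{R}}$.

\subsection{Conflicts}

A \emph{bound} is a condition $y_{i}\geq a$ or $y_{i}\leq a$ with real $a$. A \emph{conflict} of a set $R\subseteq\mathbb{R}^{r}$ is a finite set of bounds that no point of $R$ satisfies, and that is minimal under inclusion with this property. The conflict has \emph{type} $(p,q)$ if it consists of $p$ lower and $q$ upper bounds. For instance, the set given by $y_{3}\geq\min(y_{1},y_{2})$ has the conflict $y_{1}\geq1$, $y_{2}\geq1$, $y_{3}\leq0$, which is of type $(2,1)$.

\subsection{Closed forms}\label{S-forms}

To make the negative results strong, we adopt a wide definition of a formula. The data of a problem form a square matrix $\bm{D}$ with a finite index set $\mathcal{I}$. Its entries may lie in any set, so that $\bm{D}$ can hold several matrices and vectors at once. The number $|\mathcal{I}|$ is the \emph{size} of the data.

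Fix an integer $k\geq1$. An \emph{array} is a function on $\mathcal{I}^{2k}$, which we also regard as a matrix with rows and columns in $\mathcal{I}^{k}$. The initial array records at $(i_{1},\ldots,i_{2k})$ all entries $D_{i_{a}i_{b}}$, all equalities $i_{a}=i_{b}$, and the size. An array $M$ is transformed into an array $M'$ by operations of two kinds.
\begin{enumerate}
\item In a \emph{local operation}, $M'(i_{1},\ldots,i_{2k})$ is an arbitrary function of the family of entries $M(i_{\sigma(1)},\ldots,i_{\sigma(2k)})$, indexed by all maps $\sigma$ of $\{1,\ldots,2k\}$ to itself.
\item In a \emph{path operation}, $M'(\bm{p},\bm{q})$ is an arbitrary function of the multiset of words
$$
\bigl(M(\bm{p}_{0},\bm{p}_{1}),\ldots,M(\bm{p}_{m-1},\bm{p}_{m})\bigr),
$$
taken over all $m\geq1$ and all sequences $\bm{p}=\bm{p}_{0},\bm{p}_{1},\ldots,\bm{p}_{m}=\bm{q}$ in $\mathcal{I}^{k}$.
\end{enumerate}
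Each operation uses the same function at all positions. A \emph{formula of order $k$} is a finite sequence of operations, and its \emph{depth} is the number of path operations in it. A formula gives a scalar if all entries of its last array are equal to that scalar. A problem \emph{has a closed form} if one formula gives its minimum for data of all sizes.

Local operations include matrix addition, transposition, conjugation, roots, entrywise minima and case distinctions. One path operation evaluates any number of products, powers, stars and sums over words in the available matrices, over any semiring, and can retain all earlier results. It also evaluates traces and other sums over an index. Kronecker products and expressions with several indices are covered by increasing $k$. In \eqref{E-basic}, for example, $\theta$ has order $1$ and depth $2$: the first operation finds the diagonal entries of the products, and the second combines them. The star adds one to the depth.

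The functions in a formula need not be continuous or even computable. However, as is usual in matrix notation, they cannot refer to the names of the indices. Formulas that can do so are treated in Section~\ref{S-radicals}.

\section{Explicit solution to an isotone inequality}\label{S-inequality}

For $\bm{x}\in\mathbb{R}^{n}$, we put $x_{-i}=-x_{i}$ and denote by $\widehat{\bm{x}}$ the vector with components $x_{u}$, where $u=\pm1,\ldots,\pm n$. A matrix $\bm{F}$ over $\mathbb{S}$ with these indices is \emph{skew} if
$$
F_{uv}(a)\leq c\quad\Longleftrightarrow\quad F_{-v,-u}(-c)\leq-a
$$
for all $u,v$ and all $a,c\in\overline{\mathbb{R}}$. The identity matrix and any sum of skew matrices are skew. Two applications of the equivalence show that $F_{uw}(F_{wv}(a))\leq c$ holds if and only if $F_{-v,-w}(F_{-w,-u}(-c))\leq-a$, and similarly for longer products. Therefore, the star of a skew matrix is skew. We write $\bm{F}_{+}$ for the submatrix with positive indices.

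The first result reduces an inequality in $n$ unknowns to $n$ separate conditions, each in one unknown. Its proof adapts the argument of \cite{Even1976} for clauses with two literals.

\begin{lemma}\label{L-skew}
Let $\bm{F}$ be skew, $\bm{S}=\bm{F}^{\ast}$ and $\bm{d}\in\mathbb{R}^{2n}$. The inequality $\bm{F}\widehat{\bm{x}}\oplus\bm{d}\leq\widehat{\bm{x}}$ has a regular solution if and only if, for each $i=1,\ldots,n$, there is a real number $x_{i}$ such that
\begin{equation}\label{I-scalar}
S_{u,i}(x_{i})\oplus S_{u,-i}(x_{-i})\oplus(\bm{S}\bm{d})_{u}\leq x_{u},\qquad u=\pm i.
\end{equation}
\end{lemma}
\begin{proof}
A solution satisfies $\bm{S}\widehat{\bm{x}}\leq\widehat{\bm{x}}$ and $\bm{S}\bm{d}\leq\widehat{\bm{x}}$, which gives \eqref{I-scalar}.

Conversely, call a vector $\bm{y}$ consistent if $\bm{S}\bm{y}\oplus\bm{d}\leq\bm{y}$ and $y_{u}\leq-y_{-u}$ for all $u$. Such a vector is finite. By \eqref{I-scalar}, the vector $\bm{S}\bm{d}$ is consistent. Given a consistent $\bm{y}$ and an index $i$, we construct a consistent $\bm{y}'\geq\bm{y}$ with $y'_{-i}=-y'_{i}$.

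Take $x_{i}$ from \eqref{I-scalar}, let $z_{i}$ be the point of $[y_{i},-y_{-i}]$ nearest to it, and put $z_{-i}=-z_{i}$. We claim that
\begin{equation}\label{I-four}
S_{vw}(z_{w})\leq z_{v},\qquad v,w\in\{i,-i\}.
\end{equation}
This is clear if $z_{i}=x_{i}$. Suppose that $z_{i}=y_{i}>x_{i}$. Then $S_{ii}(z_{i})\leq z_{i}$, which by skewness also gives $S_{-i,-i}(z_{-i})\leq z_{-i}$. Moreover, $S_{-i,i}(z_{i})\leq y_{-i}\leq z_{-i}$ and $S_{i,-i}(z_{-i})\leq S_{i,-i}(x_{-i})\leq x_{i}\leq z_{i}$. The remaining case is symmetric.

Define $y'_{u}=y_{u}\oplus S_{u,i}(z_{i})\oplus S_{u,-i}(z_{-i})$, so that $\bm{S}\bm{y}'\oplus\bm{d}\leq\bm{y}'$. For $v,w\in\{i,-i\}$ and any $u$, the choice of $z_{i}$ and \eqref{I-four} yield
$$
S_{-v,-u}(y_{-u})\leq y_{-v}\leq-z_{v},\qquad
S_{-v,-u}(S_{-u,w}(z_{w}))\leq S_{-v,w}(z_{w})\leq-z_{v}.
$$
By skewness, $S_{uv}(z_{v})\leq-y_{-u}$ and $S_{uv}(z_{v})\leq-S_{-u,w}(z_{w})$. These inequalities, taken for $u$ and $-u$, show that $y'_{u}\leq-y'_{-u}$. Since $y'_{\pm i}\geq z_{\pm i}$, we also have $y'_{-i}=-y'_{i}$.

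The last equality persists in every larger consistent vector. After the construction has been applied for $i=1,\ldots,n$, we therefore have a solution.
\end{proof}

With a closed set $R\subseteq\mathbb{R}^{r}$, we associate a matrix $\bm{\Phi}^{R}$ with indices $\pm1,\ldots,\pm r$. Its entry $\Phi^{R}_{uv}$ takes $a$ to the supremum of the real numbers $c'$ such that, for some real $a'<a$, no point of $R$ has $y_{v}\geq a'$ and $y_{u}\leq c'$. Because the inequality $a'<a$ is strict, this map preserves suprema. The matrix is skew, since $\Phi^{R}_{uv}(a)>c$ means that such a pair exists with $a'<a$ and $c'>c$, and this condition is unchanged when $(u,v,a,c)$ is replaced by $(-v,-u,-c,-a)$. Every $\bm{y}\in R$ satisfies $\bm{\Phi}^{R}\widehat{\bm{y}}\leq\widehat{\bm{y}}$.

\begin{lemma}\label{L-represent}
Let $R\subseteq\mathbb{R}^{r}$ be closed and $\bm{x}\in\mathbb{R}^{r}$. Then the following statements hold:
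\begin{enumerate}
\item If all conflicts of $R$ have $p+q\leq2$, then $\bm{\Phi}^{R}\widehat{\bm{x}}\leq\widehat{\bm{x}}$ implies $\bm{x}\in R$.
\item Suppose that every conflict of $R$ has $q=0$ or $\max(p,q)\leq1$. If $\bm{\Phi}^{R}_{+}\bm{x}\leq\bm{x}$ and $\bm{x}\leq\bm{y}$ for some $\bm{y}\in R$, then $\bm{x}\in R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bm{x}\notin R$. For a small $\varepsilon>0$, the bounds $x_{i}-\varepsilon\leq y_{i}\leq x_{i}+\varepsilon$ exclude all points of $R$, and thus contain a conflict. In the first case, the conflict is contained in a pair $y_{v}\geq x_{v}-\varepsilon$, $y_{u}\leq x_{u}+\varepsilon$ with signed indices. Hence $\Phi^{R}_{uv}(x_{v})>x_{u}$, contrary to the assumption. In the second case, the point $\bm{y}$ rules out $q=0$, and the same argument applies with positive $u$ and $v$.
\end{proof}

\section{Data that short formulas do not distinguish}\label{S-twins}

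The purpose of this section is to construct pairs of data on which all formulas of a given order and small depth agree. We fix the order $k$ and put $b=9k+3$.

Adding or subtracting a power of two increases the number of blocks of ones in a binary expansion by at most one. Hence, a positive integer that is a signed sum of at most $6b$ powers of two has at most $6b$ blocks. Let $\rho$ be the number whose binary expansion is $6b+1$ copies of $10$ followed by $b$ zeros. Then none of $\rho+1,\ldots,\rho+b$ is such a sum.

Since free groups are residually finite, there is a finite group $G$ with elements $\pi_{1},\pi_{2}$ such that no nonempty reduced word in them of length at most $2(\rho+b)$ equals the identity $\pi_{0}$. The numbers $\rho$ and $|G|$ depend only on $k$.

Given $L$, a \emph{wire} of height $j$ is a pair $(j,\sigma)$, where $0\leq j\leq L$ and $\sigma\in G$. For $j\geq1$, the set
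$$
\{(j,\sigma),\ (j-1,\sigma\pi_{1}),\ (j-1,\sigma\pi_{2})\}
$$
is a \emph{gate} of height $j$. Its first wire is the output and the other two are the inputs. Every wire is the output of at most one gate and an input of at most two. We fix a wire $o$ of height $L$.

For a set $Z$ of gates, $\partial Z$ is the set of wires that belong to an odd number of its gates, and $\partial_{\ell}Z$ is the part of $\partial Z$ of height greater than $\ell$. Both maps are additive with respect to the symmetric difference $\triangle$.

\begin{lemma}\label{L-network}
Let $Z$ be a nonempty set of at most $\rho+b$ gates. Then:
\begin{enumerate}
\item $|\partial Z|\geq|Z|+2$.
\item If all gates of $Z$ have height greater than $\ell$, and $|\partial_{\ell}Z|\leq b$, then $|Z|\leq\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the incidence graph of the gates of $Z$ and their wires. A wire and its place in a gate determine the gate. Therefore, a cycle through $m$ gates gives a relation $\pi_{s_{1}}^{-1}\pi_{s_{2}}\cdots\pi_{s_{2m-1}}^{-1}\pi_{s_{2m}}=\pi_{0}$ in which neighbouring subscripts differ. Deleting the letters $\pi_{0}$ leaves a nonempty word, which is reduced because letters that become neighbours have the same exponent. This contradicts the choice of $G$, and so the graph is a forest.

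The forest has $3|Z|$ edges, and thus at least $2|Z|+1$ wires. If $w$ wires have degree one, then $3|Z|\geq2(2|Z|+1)-w$. Hence $w\geq|Z|+2$, which proves the first statement.

To prove the second, direct the edges from inputs to gates and from gates to outputs. A forest has fewer edges than vertices, so there are no more wires of outdegree two than of outdegree zero. The latter lie in $\partial_{\ell}Z$. For $j\geq1$, let $z_{j}$ be the number of gates, and $c_{j}$ the number of wires of outdegree two, at height $\ell+j$. Then $\sum_{j}c_{j}\leq b$.

At height $\ell+j$, the set $\partial Z$ is the symmetric difference of the $z_{j}$ outputs and the $2z_{j+1}-2c_{j}$ wires of outdegree one. Thus, the integers $\delta_{j}=z_{j}-2z_{j+1}$ satisfy $\sum_{j}|\delta_{j}|\leq3b$. The identity
$$
|Z|=\sum_{j\geq1}z_{j}=\sum_{j\geq1}\delta_{j}(2^{j}-1)
$$
represents $|Z|$ as a signed sum of at most $6b$ powers of two. By the choice of $\rho$, we have $|Z|\leq\rho$.
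\end{proof}

Let $X$ be a set of wires that contains $o$. For a map $\gamma$ from $X$ to the two-element field $\mathbb{F}_{2}$ and for $Y\subseteq X$, we write $\gamma(Y)=\sum_{v\in Y}\gamma(v)$. We call $\gamma$ an \emph{$\ell$-flip} if $\gamma(o)=1$, $\gamma$ vanishes at heights up to $\ell$, and
\begin{equation}\label{E-flip}
\gamma(\partial_{\ell}Z)=0\quad\text{whenever $|Z|\leq b$ and $\partial_{\ell}Z\subseteq X$.}
\end{equation}
The restriction of an $\ell$-flip to a set that contains $o$ is an $\ell$-flip. The next lemma extends a flip along a path, at a cost in height that does not depend on the length of the path.

\begin{lemma}\label{L-extend}
Let $X_{0},\ldots,X_{m}$ be sets of at most $3k+1$ wires, each containing $o$, and let $\gamma$ be an $(\ell+\rho)$-flip on $X_{0}\cup X_{m}$. There are maps $\gamma_{i}\colon X_{i}\to\mathbb{F}_{2}$ such that $\gamma_{0}$ and $\gamma_{m}$ are restrictions of $\gamma$, and, for $i=1,\ldots,m$, the maps $\gamma_{i-1}$ and $\gamma_{i}$ are restrictions of one $\ell$-flip on $X_{i-1}\cup X_{i}$.
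\end{lemma}
\begin{proof}
Set all values at heights up to $\ell$ to zero, and regard the other values of $\gamma_{1},\ldots,\gamma_{m-1}$ as unknowns. Step $i$ imposes the linear equations $\gamma_{i-1}(v)=\gamma_{i}(v)$ for common wires of height greater than $\ell$, and the equations \eqref{E-flip} for $X_{i-1}\cup X_{i}$. In the latter, we read a wire from $\gamma_{i}$ if it lies in $X_{i}$ and from $\gamma_{i-1}$ otherwise, and we may assume that all gates have height greater than $\ell$. The conditions $\gamma_{i}(o)=1$ follow from these equations.

The system is solvable provided that every sum of its equations in which the unknowns cancel is a true equality. In such a sum, the equations of step $i$ add up to $\gamma_{i-1}(Y_{i-1})+\gamma_{i}(Y_{i})=0$, where $Y_{i}\subseteq X_{i}$ is the same for steps $i$ and $i+1$. Here $Y_{i-1}\triangle Y_{i}$ is the sum of the sets $\partial_{\ell}Z$ used at step $i$. We have to show that $\gamma(Y_{0}\triangle Y_{m})=0$.

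Add the sets $Z$ that are used, one at a time and in the order of the steps. Every partial sum $T$ formed during step $i$ has $\partial_{\ell}T\subseteq X_{0}\cup X_{i-1}\cup X_{i}$, and so $|\partial_{\ell}T|\leq b$. One addition increases $|T|$ by at most $b$. By induction and the second statement of Lemma~\ref{L-network}, the size of $T$ never exceeds $\rho$. The final sum satisfies $\partial_{\ell}T=Y_{0}\triangle Y_{m}$.

Split this sum into the connected components of its incidence graph. A component with a wire of height $\ell$ has no wire above height $\ell+\rho$. Let $T'$ be the union of the other components. Then $\partial T'\subseteq\partial_{\ell}T$, so that $|T'|\leq b$ by the first statement of Lemma~\ref{L-network}. Since $\gamma$ is an $(\ell+\rho)$-flip, we obtain
$$
\gamma(Y_{0}\triangle Y_{m})=\gamma(\partial_{\ell+\rho}T)=\gamma(\partial_{\ell+\rho}T')=0.\qedhere
$$
\end{proof}

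We now consider index sets whose elements are triples of a \emph{support}, a \emph{label} and a \emph{tag}. The support is empty, a single wire or a gate. The label is a map $\xi$ from the support to $\mathbb{F}_{2}$, with zero sum if the support is a gate. The tag is arbitrary. We require that a support and a tag that occur together do so with all possible labels, and that some index has empty support.

Data $\bm{D}^{0}$ and $\bm{D}^{1}$ on such a set are \emph{twins} if $D^{\beta}_{ij}$ is one and the same function, for $\beta=0,1$, of the following:
\begin{enumerate}[(i)]
\item the supports and tags of $i$ and $j$;
\item the values of the two labels at wires of height $0$;
\item the sums of the two labels at common wires;
\item the values $\xi(o)+\beta$ for those of the labels that are defined at $o$.
\end{enumerate}

\begin{theorem}\label{T-twins}
If a formula of order $k$ and depth $d$ gives different scalars on twin data, then $d\geq(L-b)/\rho$.
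\end{theorem}
\begin{proof}
For a tuple $\bm{p}$ of indices, let $X(\bm{p})$ consist of $o$ and the wires in their supports. An $\ell$-flip $\gamma$ on $X(\bm{p})$ has zero sum on every gate contained in $X(\bm{p})$. Adding it to the labels therefore produces another tuple $\gamma\bm{p}$. We say that arrays $M^{0}$ and $M^{1}$ agree at level $\ell$ if $M^{1}(\gamma\bm{p})=M^{0}(\bm{p})$ for all $\bm{p}\in\mathcal{I}^{2k}$ and all $\ell$-flips $\gamma$ on $X(\bm{p})$.

The initial arrays agree at level $0$ by the definition of twins. Local operations preserve agreement because flips can be restricted.

Suppose that a path operation is applied to arrays that agree at level $\ell$. Take $\bm{p},\bm{q}\in\mathcal{I}^{k}$ and an $(\ell+\rho)$-flip $\gamma$ on $X(\bm{p})\cup X(\bm{q})$. For each $m$ and each choice of supports in the tuples $\bm{p}_{1},\ldots,\bm{p}_{m-1}$, fix maps $\gamma_{i}$ by Lemma~\ref{L-extend}. Replacing each $\bm{p}_{i}$ by $\gamma_{i}\bm{p}_{i}$ does not change the supports. It is thus a bijection from the paths between $\bm{p}$ and $\bm{q}$ to those between $\gamma\bm{p}$ and $\gamma\bm{q}$. By the agreement at level $\ell$, corresponding paths have equal words. Hence, the new arrays agree at level $\ell+\rho$, and the last arrays agree at level $d\rho$.

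Assume that $L>d\rho+b$. Then the map $o\mapsto1$ is a $d\rho$-flip on $\{o\}$. Indeed, if $|Z|\leq b$ and $o\in\partial Z$, then the component of $Z$ that contains $o$ lies above height $d\rho$, and it contributes at least three wires to $\partial_{d\rho}Z$ by Lemma~\ref{L-network}. This flip fixes any tuple of indices with empty support. The last arrays coincide at that tuple, which is a contradiction.
\end{proof}

\section{A constrained optimisation problem}\label{S-main}

\subsection{A project scheduling problem}

In the scheduling interpretation of \eqref{P-basic}, $x_{i}$ is the start time of activity $i$, the objective is the largest flow time, and $\bm{C}$ holds the minimum lags between starts. Actual projects impose other rules as well. An activity may be barred from certain periods, or a lag may depend on the date. The mean start time of a group may be limited. An activity may wait for only one of two predecessors, or it may have to start exactly when its last lag expires. When it applies to all activities, the last rule is the equality $\bm{C}\bm{x}=\bm{x}$.

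Each rule is a type of constraint that can be applied to any activities of any project. We ask which collections of types allow a single formula for the optimum.

\subsection{A general representation}

Let $\mathcal{F}$ be any family of lower semicontinuous functions $f\colon\mathbb{R}^{r}\to\overline{\mathbb{R}}$, where $r\geq1$ depends on $f$. Consider the problem
\begin{equation}\label{P-general}
\begin{aligned}
&\text{minimise}&&\bm{x}^{-}\bm{A}\bm{x}\oplus\bigoplus_{\alpha=1}^{m}w_{\alpha}\otimes f_{\alpha}(\bm{x}_{\alpha}),\\
&\text{subject to}&&\bm{C}\bm{x}\leq\bm{x},\quad\bm{g}\leq\bm{x}\leq\bm{h},
\end{aligned}
\end{equation}
where $\bm{g},\bm{h}\in\mathbb{R}^{n}$, $w_{\alpha}\in\mathbb{R}$, $f_{\alpha}\in\mathcal{F}$, and $\bm{x}_{\alpha}$ is a tuple of components of $\bm{x}$. A constraint $\bm{x}_{\alpha}\in R$ with a closed set $R$ is the term equal to $-\infty$ on $R$ and $+\infty$ elsewhere.

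The indices of the data are the $n$ variables and the $m$ terms. The entries record $a_{ij}$, $c_{ij}$, $g_{i}$, $h_{i}$, $w_{\alpha}$, $f_{\alpha}$, and the places that variable $i$ occupies in term $\alpha$. We denote the minimum by $\theta$, with $\theta=+\infty$ if the constraints are inconsistent. By compactness, $\theta\leq t$ holds for a real $t$ if and only if there is a solution to
\begin{equation}\label{I-level}
(t^{-1}\bm{A}\oplus\bm{C})\bm{x}\leq\bm{x},\qquad\bm{g}\leq\bm{x}\leq\bm{h},\qquad\bm{x}_{\alpha}\in R_{\alpha}(t),\quad\alpha=1,\ldots,m,
\end{equation}
where $R_{\alpha}(t)=\{\bm{y}\mid f_{\alpha}(\bm{y})\leq t-w_{\alpha}\}$.

We form a skew matrix $\bm{F}(t)$ with indices $\pm1,\ldots,\pm n$ as follows. The $(i,j)$ entry of $t^{-1}\bm{A}\oplus\bm{C}$ is placed at $(i,j)$ and at $(-j,-i)$. For every term $\alpha$, the entries of $\bm{\Phi}^{R_{\alpha}(t)}$ are added, in the sense of $\oplus$, at the signed indices of its arguments. We also put $d_{i}=g_{i}$ and $d_{-i}=-h_{i}$.

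The substitution of $-\bm{x}$ for $\bm{x}$ is called \emph{reflection}. It replaces each $f(\bm{y})$ by $f(-\bm{y})$ and changes the data by a local operation.

\subsection{The main result}

By the conflicts of $\mathcal{F}$, we mean those of all sublevel sets $\{\bm{y}\mid f(\bm{y})\leq c\}$, where $f\in\mathcal{F}$ and $c\in\mathbb{R}$.

\begin{theorem}\label{T-main}
Problem \eqref{P-general} has a closed form if and only if the types $(p,q)$ of the conflicts of $\mathcal{F}$ satisfy one of the following conditions:
\begin{enumerate}[(a)]
\item every conflict has $p+q\leq2$;
\item every conflict has $q=0$ or $\max(p,q)\leq1$;
\item every conflict has $p=0$ or $\max(p,q)\leq1$.
\end{enumerate}

In case (a), the minimum is
\begin{equation}\label{E-a}
\theta=\bigoplus_{i=1}^{n}\inf\{t\mid\text{\eqref{I-scalar} with $\bm{S}=\bm{F}(t)^{\ast}$ holds for some real $x_{i}$}\}.
\end{equation}
In case (b), with $\bm{x}(t)=\bm{F}_{+}(t)^{\ast}\bm{g}$, the minimum is
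\begin{equation}\label{E-b}
\theta=\inf\{t\mid\bm{x}(t)\leq\bm{h}\text{ and }\bm{x}_{\alpha}(t)\in R_{\alpha}(t)\text{ for all }\alpha\},
\end{equation}
and $\bm{x}(\theta)$ is the least minimiser if $\theta$ is finite. Case (c) is the reflection of (b). These formulas have order $1$ and depth at most $5$.

If none of the conditions holds, then for every $k$ there is $\kappa>0$ with the following property. For all large $N$, any formula of order $k$ that gives $\theta$ on all data of size at most $N$ with finite $\theta$ has depth at least $\kappa N$.
\end{theorem}
\begin{proof}
We first derive the formulas. We then show that, when the conditions fail, the constraints can express the implication from two premises to one conclusion, and we assemble such implications into twin data.

\emph{The formulas.} In case (a), Lemma~\ref{L-represent} turns \eqref{I-level} into $\bm{F}(t)\widehat{\bm{x}}\oplus\bm{d}\leq\widehat{\bm{x}}$. Since $\bm{F}(t)$ is nonincreasing in $t$, Lemma~\ref{L-skew} gives \eqref{E-a}.

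In case (b), a vector $\bm{x}(t)$ that meets the conditions in \eqref{E-b} solves \eqref{I-level}. Conversely, any solution $\bm{x}$ to \eqref{I-level} satisfies $\bm{F}_{+}(t)\bm{x}\oplus\bm{g}\leq\bm{x}$, and so $\bm{x}(t)\leq\bm{x}\leq\bm{h}$. By the second statement of Lemma~\ref{L-represent}, $\bm{x}_{\alpha}(t)\in R_{\alpha}(t)$ for every $\alpha$. This proves \eqref{E-b} and the claim about $\bm{x}(\theta)$.

With entries regarded as functions of $t$, one path operation forms $\bm{F}(t)$, a second forms the star, and a third multiplies it by a vector. At most two more collect the arguments of each term and combine the results.

\emph{A conflict of type $(2,1)$.} Suppose that (a), (b) and (c) all fail. Since (a) fails, some conflict has $p+q\geq3$. After a reflection, we may assume that it has $p\geq2$. If it has $q=0$, then $p\geq3$, and we use the failure of (b) to find a conflict with $q\geq1$ and $\max(p,q)\geq2$. Thus, either some conflict has $p\geq2$ and $q\geq1$, or one conflict has $p\geq3$ and another has $q\geq2$.

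Any nonempty part of a conflict of $R$ is a conflict of the intersection of $R$ with a suitable compact box. To see this, for each bound of the conflict choose a point of $R$ that satisfies all the other bounds. Take a box that contains these points, and cut it by the bounds outside the chosen part.

In the first case, we obtain in this way a compact set $K$ with a conflict of type $(2,1)$. In the second, we obtain a compact set $K_{1}$ with a conflict $\{\Lambda_{1},\Lambda_{2},y_{i}\geq a\}$ and a compact set $K_{2}$ with a conflict $\{U,y'_{j}\leq c\}$, where $\Lambda_{1},\Lambda_{2}$ are lower bounds and $U$ is an upper bound. Let $a^{\ast}<a$ be the maximum of $y_{i}$ on $K_{1}$ subject to $\Lambda_{1}$ and $\Lambda_{2}$. Let $c^{\ast}>c$ be the minimum of $y'_{j}$ on $K_{2}$ subject to $U$. Put
$$
K=\{(\bm{y},\bm{y}')\in K_{1}\times K_{2}\mid y'_{j}-y_{i}\leq\max(c^{\ast}-a,\ c-a^{\ast})\}.
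$$
Together, $\Lambda_{1}$, $\Lambda_{2}$ and $U$ force $y'_{j}-y_{i}\geq c^{\ast}-a^{\ast}$, which is impossible in $K$. If $\Lambda_{1}$ or $\Lambda_{2}$ is omitted, we can take $y_{i}\geq a$ and $y'_{j}=c^{\ast}$. If $U$ is omitted, we can take $y_{i}=a^{\ast}$ and $y'_{j}\leq c$. Hence, these three bounds form a conflict of $K$.

In both cases, $K$ is described by a box, at most one lag, and at most two conditions $w_{\alpha}+f_{\alpha}\leq0$. After renaming, its conflict is $y_{i_{1}}\geq a_{1}$, $y_{i_{2}}\geq a_{2}$, $y_{i_{3}}\leq c$.

\emph{An implication.} Let $\delta>0$. Consider the pairs of nonnegative integers $(m_{1},m_{2})$ such that no point of $K$ satisfies
$$
y_{i_{1}}\geq a_{1}-m_{1}\delta,\qquad y_{i_{2}}\geq a_{2}-m_{2}\delta,\qquad y_{i_{3}}\leq c.
$$
The pair $(0,0)$ is one of them. There are finitely many, since $K$ is bounded and any two bounds of the conflict can be satisfied. Choose a maximal pair, and denote the resulting thresholds by $a'_{1}$ and $a'_{2}$. The minimum $c'$ of $y_{i_{3}}$ on $K$ subject to $y_{i_{1}}\geq a'_{1}$ and $y_{i_{2}}\geq a'_{2}$ exists and exceeds $c$. Put $\varepsilon(\delta)=c'-c$.

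The \emph{$\delta$-implication} from variables $x'$ and $x''$ to a variable $x$ consists of a new vector $\bm{y}\in K$ and the lags
$$
x'+a'_{1}\leq y_{i_{1}},\qquad x''+a'_{2}\leq y_{i_{2}},\qquad y_{i_{3}}-c'\leq x.
$$
If $x'=x''=0$, it can be satisfied exactly when $x\geq0$. If $x',x''\leq0$ and one of them equals $-\delta$, then, by the maximality of the pair, it can be satisfied whenever $x\geq-\varepsilon(\delta)$.

\emph{Twin data.} Take the wires and gates of Section~\ref{S-twins}, and put $\varepsilon_{0}=1$ and $\varepsilon_{j}=\varepsilon(\varepsilon_{j-1})$. Introduce a variable $x_{0}$ fixed at $0$. For each wire $v$ of height $j$, introduce variables $x_{v,0}$ and $x_{v,1}$ with values in $[-\varepsilon_{j},0]$. At height $0$, fix $x_{v,0}=0$.

For each gate of height $j$ with inputs $v',v''$ and output $v$, and for each of its four labels $\xi$, add an $\varepsilon_{j-1}$-implication from $x_{v',\xi(v')}$ and $x_{v'',\xi(v'')}$ to $x_{v,\xi(v)}$. The variables and terms of this implication have the gate as support, $\xi$ as label, and their role in $K$ as tag. Finally, for $\beta=0,1$, choose $\bm{A}$ with one finite entry so that
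$$
\bm{x}^{-}\bm{A}\bm{x}=x_{o,\beta}-x_{0}+\varepsilon_{L}.
$$
The two sets of data are twins, and their size is at most a constant times $L$.

In both, the assignment $x_{v,0}=0$, $x_{v,1}=-\varepsilon_{j}$ extends to a vector that satisfies all implications, because a label with output $1$ has an input $1$. For $\beta=1$, this gives $\theta=0$. For $\beta=0$, it gives $\theta\leq\varepsilon_{L}$. However, a solution to \eqref{I-level} with $t=0$ has $x_{v,0}=0$ for all $v$, by induction on the height, so that $\theta>0$ for $\beta=0$. By Theorem~\ref{T-twins}, the depth of the formula is at least $(L-b)/\rho$.
\end{proof}

The value of the objective at a given vector has bounded depth. Therefore, the lower bound also applies to formulas for a minimiser. Note also that, for general nonlinear functions, the stars in \eqref{E-a} and \eqref{E-b} are infinite sums, and the scalar infima take the place of the roots in \eqref{E-basic}. We make no claim about the cost of evaluating them.

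\subsection{Particular cases}

A set or a function is \emph{homogeneous} if it is unchanged when the same number is added to all coordinates. In scheduling, this means that a rule does not depend on the origin of time.

\begin{corollary}\label{C-homogeneous}
For a family of homogeneous functions, problem \eqref{P-general} has a closed form if and only if every sublevel set has the form $\{\bm{y}\mid\bm{B}\bm{y}\leq\bm{y}\}$. If a closed homogeneous set $R$ is not of this form, then problem \eqref{P-basic} with additional constraints $\bm{x}_{\alpha}\in R$ has no closed form.
\end{corollary}
\begin{proof}
The empty set has the required form. A nonempty homogeneous set $R$ has no conflicts with $p=0$ or $q=0$. For such a set, each of (a), (b) and (c) says that all conflicts have type $(1,1)$.

Suppose that this holds, and put $b_{ij}=\inf_{\bm{y}\in R}(y_{i}-y_{j})$. If $\bm{x}\notin R$, then there is a conflict $y_{j}\geq x_{j}-\varepsilon$, $y_{i}\leq x_{i}+\varepsilon$ with $\varepsilon>0$. Homogeneity gives $b_{ij}\geq x_{i}-x_{j}+2\varepsilon$. Hence $R=\{\bm{y}\mid\bm{B}\bm{y}\leq\bm{y}\}$.

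Conversely, a set of this form is closed under componentwise maxima and minima. Given finitely many bounds, suppose that each pair of a lower bound $\Lambda$ and an upper bound $U$ is satisfied by a point $\bm{y}^{\Lambda U}$ of the set. Then $\max_{\Lambda}\min_{U}\bm{y}^{\Lambda U}$ satisfies all the bounds. Thus, all conflicts have type $(1,1)$.

For the last statement, replace the bounds in the twin data by the lags $g_{i}+x_{0}\leq x_{i}\leq h_{i}+x_{0}$. The data remain twins, and by homogeneity the minima do not change.
\end{proof}

We now turn to the problem with equality constraints,
\begin{equation}\label{P-equality}
\begin{aligned}
&\text{minimise}&&\bm{x}^{-}\bm{A}\bm{x},\\
&\text{subject to}&&\bm{C}\bm{x}=\bm{x},\quad\bm{g}\leq\bm{x}.
\end{aligned}
\end{equation}

\begin{corollary}\label{C-equality}
Problem \eqref{P-equality} has no closed form. For each fixed $k$, a formula of order $k$ that gives its minimum in all dimensions up to $n$ has depth $\Omega(n)$. This holds even if $\bm{g}=\mathbb{0}$, the constraints are consistent, and all matrix entries lie in $\{-\infty,0,1\}$.
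\end{corollary}
\begin{proof}
We use variables $x_{0}$, $x_{v,0}$, $x_{v,1}$, and a variable $z_{e,\xi}$ for each gate $e$ and each of its labels $\xi$. Let $e$ have inputs $v',v''$ and output $v$. The row of $\bm{C}$ for $z_{e,\xi}$ states that
$$
z_{e,\xi}=\max(x_{v',\xi(v')},x_{v'',\xi(v'')}),
$$
and the other rows are those of the identity matrix. The objective is the maximum of the differences $x_{v,\xi(v)}-z_{e,\xi}$, the differences $x_{v,0}-x_{0}$ for wires of height $0$, and $1+x_{0}-x_{o,\beta}$. These data are twins.

For $\beta=1$, the choice $x_{0}=x_{v,0}=0$ and $x_{v,1}=1$ gives the value $0$. For $\beta=0$, a feasible vector with value $t$ has $x_{v,0}\leq x_{0}+(j+1)t$ at height $j$, and hence $t\geq1/(L+2)$. It remains to apply Theorem~\ref{T-twins}.
\end{proof}

\subsection{Formulas in radicals}\label{S-radicals}

One might hope to escape the last two results by using the numbering of the variables, or an operation such as the tropical determinant. We show that this is not possible for polyhedral constraints.

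Fix $W\geq2$. By a polynomial, we mean a finite maximum of affine functions with real constant terms and integer coefficients, where the absolute values of the coefficients of each function add up to at most $W$. This is a tropical Laurent polynomial of degree at most $W$, with no limit on the number of monomials. A \emph{radical scheme of width $W$} starts from the list of finite entries of the data. Each step appends one of the following to the list:
\begin{enumerate}
\item at most $W$ tropical roots $P^{1/k}$ of polynomials in earlier numbers, with a common $k\leq W$;
\item one number $\bigoplus_{k\leq W}P_{k}^{1/k}$, where the $P_{k}$ are such polynomials and some may be absent;
\item at most $W$ numbers, each chosen from the list according to a comparison of two earlier numbers.
\end{enumerate}
A scheme may depend in any way on the dimension, the positions of the finite entries and the tuples $\bm{x}_{\alpha}$. With width polynomial in $n$, the minimum and the star in \eqref{E-basic} take two steps in all, and a tropical determinant takes one.

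\begin{theorem}\label{T-radicals}
Consider either problem \eqref{P-equality}, or problem \eqref{P-basic} with additional constraints $\bm{x}_{\alpha}\in R$, where $R\subseteq\mathbb{R}^{r}$ is a homogeneous finite union of closed convex polyhedra that is not of the form $\{\bm{y}\mid\bm{B}\bm{y}\leq\bm{y}\}$. Then the following statements hold:
\begin{enumerate}
\item There are data of size at most $N$ for which the minimum, as a function of one matrix entry, has $2^{\Omega(N)}$ linear pieces.
\item A radical scheme of width $W$ for this minimum has $\Omega(\sqrt{N/\log W})$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
We start with the set $R$. Let $\bm{e}$ be the ordinary vector of ones, and define
$$
\mu(\bm{u},\bm{v})=\min\{s\mid\bm{u}\leq\bm{y}\leq\bm{v}+s\bm{e}\text{ for some }\bm{y}\in R\}.
$$
This function is finite, nondecreasing in $\bm{u}$ and nonincreasing in $\bm{v}$. It satisfies $\mu(\bm{u}+s\bm{e},\bm{v}+s'\bm{e})=\mu(\bm{u},\bm{v})+s-s'$, and hence is continuous. Its epigraph is a finite union of polyhedra, so $\mu$ is affine on the cells of a finite hyperplane arrangement. On each cell, its gradient is $(\bm{\lambda},-\bm{\nu})$, where $\bm{\lambda}$ and $\bm{\nu}$ are nonnegative vectors with sum $1$.

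If all these vectors were coordinate vectors and $\mu$ were convex, then $R=\{\bm{y}\mid\mu(\bm{y},\bm{y})\leq0\}$ would have the excluded form. A continuous piecewise affine function is convex if it is convex across every wall between two cells. Consequently, either some cell has $\bm{\lambda}$ or $\bm{\nu}$ different from a coordinate vector, or near some point $\mu$ is the minimum of two affine functions that are equal there and have different pairs of coordinate vectors. Reflection interchanges $\bm{\lambda}$ and $\bm{\nu}$, so we may assume that the irregularity concerns $\bm{\lambda}$.

Let $(\bm{u}^{0},\bm{v}^{0})$ be an interior point of that cell, or the point on that wall, with $\bm{v}^{0}$ shifted so that $\mu$ vanishes. Choose $i$ such that $0<\lambda_{i}<1$ in the first case, and $\lambda_{i}=1$ on exactly one side of the wall in the second. Let $\psi(p,q)=\mu(\bm{u},\bm{v}^{0})$, where $\bm{u}$ is obtained from $\bm{u}^{0}$ by adding $p$ to coordinate $i$ and $q$ to all others.

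The function $\psi$ is nondecreasing, and the inequality $s\geq\psi(p,q)$ is expressed by one constraint $\bm{y}\in R$ and $2r$ lags. For some $\eta>0$ and all $|p|,|q|\leq\eta$, it equals $\lambda_{i}p+(1-\lambda_{i})q$ in the first case and $\min(p,q)$ in the second. In this range, for some $0<\tau\leq1$,
$$
\psi(p,p)=p,\qquad\max(p,q)-\psi(p,q)\geq\tau|p-q|.
$$

Put $\eta_{0}=\eta/2$ and $\eta_{j+1}=\tau\eta_{j}/2$. For $|t|\leq\eta_{0}$, define
\begin{equation}\label{E-fold}
P_{0}=t,\quad Q_{0}=0,\qquad P_{j+1}=\max(P_{j},Q_{j}),\quad Q_{j+1}=\psi(P_{j},Q_{j})+\eta_{j+1}.
\end{equation}
All these values lie in $[-\eta,\eta]$. The difference $\Delta_{j}=P_{j}-Q_{j}$ satisfies $\Delta_{j+1}=-\eta_{j+1}$ where $\Delta_{j}=0$, and $\Delta_{j+1}\geq\eta_{j+1}$ where $|\Delta_{j}|\geq\eta_{j}$. Suppose that $\Delta_{j}$ alternates in sign at $2^{j}+1$ points with $|\Delta_{j}|\geq\eta_{j}$, as it does for $j=0$. Inserting a zero of $\Delta_{j}$ between each two neighbours gives the same property for $j+1$. Hence $\Delta_{L}$ has at least $2^{L}$ linear pieces, and one of $P_{L}$ and $Q_{L}$ has at least $2^{L-1}$. We write the rest of the argument for $P_{L}$; the case of $Q_{L}$ is the same.

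Impose the constraints $p_{0}\geq x_{0}+t$, $q_{0}\geq x_{0}$, $p_{j+1}\geq\max(p_{j},q_{j})$ and $q_{j+1}\geq\psi(p_{j},q_{j})+\eta_{j+1}$ for $j<L$. By monotonicity, the minimum of $p_{L}-x_{0}$ is $P_{L}(t)$. The size of the data is $O(L)$, which proves the first statement for $R$.

For problem \eqref{P-equality}, use \eqref{E-fold} with $\psi=\min$. Let the only nontrivial equalities be $z_{j}=\max(p_{j},q_{j})$, and let the objective be the maximum of
\begin{gather*}
p_{0}-x_{0}-t,\qquad q_{0}-x_{0},\qquad p_{j+1}-z_{j},\\
q_{j+1}-p_{j}-\eta_{j+1},\qquad q_{j+1}-q_{j}-\eta_{j+1},\qquad x_{0}-p_{L},
\end{gather*}
where $j<L$. If $x_{0}=0$ and all expressions but the last are at most $s$, then the greatest possible values are $p_{j}=P_{j}+(j+1)s$ and $q_{j}=Q_{j}+(j+1)s$, and they are attained together. The minimum is therefore $-P_{L}(t)/(L+2)$.

It remains to count the pieces that a scheme can produce when only $t$ varies. We claim that, after $j$ steps, the range of $t$ is cut into open intervals with the following property. On each interval, all numbers in the list are affine in $t$, and their slopes have absolute value at most $W^{j}$ and a common denominator at most $W^{j}$.

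Assume this for $j$. On one interval, a step of the first or second kind appends at most $W$ convex functions, each with at most $W(2W^{2j+1}+1)$ possible slopes. A step of the third kind creates at most $W$ cuts. In either case, the interval splits into at most $W^{2j+5}$ parts. On each part, the common denominator and the bound on the slopes are multiplied by at most $W$, which proves the claim for $j+1$.

After $d$ steps, there are at most $W^{d^{2}+4d}$ intervals. Thus $(d^{2}+4d)\log_{2}W\geq L-1$, and the second statement follows.
\end{proof}

\subsection{Illustrative examples}

\subsubsection{Solvable problems}

Forbidden periods, and date-dependent lags $y_{2}\geq\varphi(y_{1})$ with $\varphi$ nondecreasing and left continuous, have only conflicts with $\max(p,q)\leq1$. They can be added in each of the three cases. Case (a) also admits the constraints $y_{1}+y_{2}\leq c$ and $y_{1}+y_{2}\geq c$ together. Case (b) admits all nondecreasing terms, such as the mean start time of any group. Case (c) admits all nonincreasing terms, such as $(\bm{B}\bm{x})^{-}\bm{p}$.

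For a numerical example, we take data from \cite{Krivulin2015Multidimensional},
$$
\bm{A}=\begin{pmatrix}0&-2\\-7&-3\end{pmatrix},\qquad
\bm{C}=\begin{pmatrix}0&-10\\4&-3\end{pmatrix},\qquad
\bm{g}=\begin{pmatrix}-9\\6\end{pmatrix},
$$
for which \eqref{P-basic} has minimum $2$. We add $\bm{h}=(10,10)^{T}$ and the constraint $x_{1}+x_{2}\leq6$. Then $\bm{F}_{+}(t)=t^{-1}\bm{A}\oplus\bm{C}\oplus\bm{I}$. The vector $\bm{x}(t)$ is finite for $t\geq2$, where it equals $(\max(4-t,-4),6)^{T}$. Formula \eqref{E-b} gives $\theta=4$ and the least minimiser $(0,6)^{T}$.

\subsubsection{Unsolvable problems}

Each of the homogeneous constraints
$$
y_{3}\leq\max(y_{1},y_{2}),\qquad y_{3}\geq\min(y_{1},y_{2}),\qquad y_{3}\geq(y_{1}+y_{2})/2,\qquad|y_{1}-y_{2}|\geq1
$$
fails to be closed under maxima or under minima. By Corollary~\ref{C-homogeneous} and Theorem~\ref{T-radicals}, each of them rules out a closed form. The first is the simplest two-sided tropical inequality. With the third, the problem is an ordinary linear program.

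Solvable types cannot always be combined. The constraint $\min(y_{1},y_{2},y_{3})\leq0$ satisfies (b), and $\max(y_{1},y_{2})\geq0$ satisfies (a) and (c). Together, they have conflicts of types $(3,0)$ and $(0,2)$, and so the problem with both has no closed form.

\section{Conclusions}

We have found all families of constraints and minimax terms that can be added to problem \eqref{P-basic} with upper bounds while keeping a closed form. Whenever a closed form exists, one Kleene star is sufficient. Otherwise, at least linear depth is necessary, and there is no intermediate behaviour. Equality constraints, two-sided constraints and all other homogeneous types that are not systems of lags are on the negative side.

The criterion concerns types that may be applied to arbitrary tuples of variables. It does not exclude formulas for data with special structure, such as matrices of low rank, and a classification of those cases remains open. It is also open whether the general criterion survives when the tropical determinant is added to the operations of Section~\ref{S-forms}. Theorem~\ref{T-radicals} excludes determinants only in radical schemes, for equalities and homogeneous polyhedral constraints.

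\end{document}
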